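\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Propn}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\im}{{\sf i}\mkern1mu}
\newcommand{\myp}[1]{\medskip\noindent\textbf{#1} }
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\td}{trdeg}

\title{1-bit Radar Localization without Dithering:\\ Sign-Change Thresholds for Targets with Generic Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the ambiguity of an undithered 1-bit FMCW radar with two receiving antennas is governed by the number of sign changes of its comparators. Fix any positions of $K\ge2$ targets with distinct ranges. For almost all amplitudes, the exact times of $3K$ \emph{free} (essentially, non-repeating) sign changes determine the signal of one antenna up to scale. The whole 2D scene is determined by $4K$ free sign changes, provided each antenna supplies $K+1$ of them, or $2K$ if the ranges are commensurate. For almost all positions these counts are optimal to within one, since $3K-2$ and $4K-2$ sign changes leave a continuum of solutions. Under the sufficient condition, consistent estimation over a compact set of scenes from $M$ equispaced 1-bit samples has error $O(1/M)$, with a constant depending on the scene. For ranges on a grid of $N$ bins, random amplitudes and random sampling times, the error is $O(\ln(MN)/M)$ on every support that does not consist of low harmonics of one range. This last constant is not explicit, but depends only on $K$ and on the failure probability.
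\end{abstract}

\section{Introduction}

One-bit compressive sensing estimates a sparse signal from the signs of $M$ linear observations. For Gaussian observations, the direction of the signal is determined with an error decaying essentially like $1/M$ \cite{JLBB}. A \emph{Frequency Modulated Continuous Wave} (FMCW) radar takes Fourier observations, and there distinct scenes can produce identical bits.

Feuillen, Xu, Vandendorpe and Jacques \cite{FXVJ} met such ambiguities when localizing targets with two antennas, and traced some of them to repetitions in the quantized data. They suppressed them with a random dithering, and proved an $O(M^{-1/2})$ error bound based on \cite{XJ}. They left the complete description of the undithered ambiguities for later work. Further ambiguous scenes were built in \cite{FXLVJ}, the spurious harmonics created by the comparators were analyzed in \cite{Jin}, and off-grid guarantees after a random mixing of the samples were given in \cite{FC}. These works do not tell whether a given scene can be localized from its undithered signs.

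The question is also one about zero crossings. Logan \cite{Logan} showed that \emph{all} the crossings of a signal narrower than one octave determine it, under a non-degeneracy condition. Curtis, Oppenheim and Lim \cite{COL} obtained two-dimensional results from the irreducibility of polynomials. Boufounos and Baraniuk \cite{BB} gave an algorithm exploiting sparsity. We know of no earlier theorem giving the number of crossings that determine a sum of $K$ sinusoids of unknown frequencies.

This article finds that number, to within one, for generic amplitudes. First, we prove that one sign change more than the number of real unknowns is enough, once repetitions are discounted and each antenna has its share (Thm.~\ref{thm:main}). This holds for \emph{every} placement of $K\geq 2$ targets at distinct ranges, with no condition on separation or bandwidth. The count $4K$ uses the equality of the moduli seen by the two antennas, a constraint set aside in \cite{FXVJ}. When there are no repetitions, we prove a converse (Prop.~\ref{prop:conv}). We also give a condition on the ranges alone that guarantees enough sign changes (Cor.~\ref{cor:far}).

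Second, we deduce error bounds for finitely many bits. They decay like $1/M$ for a fixed scene with enough sign changes (Prop.~\ref{prop:rate}). For fixed $K$ and random sampling, they decay like $\ln(MN)/M$ uniformly over the on-grid supports that are not low harmonics of one range (Thm.~\ref{thm:unif}). All these results concern the information carried by the bits, and no efficient algorithm is claimed.

The usual dimension count for generic measurements does not apply here, because the measurement times are chosen by the signal itself. We use two tools instead. One is a monodromy argument modeled on the uniform position theorem for algebraic curves \cite[Ch.~III]{ACGH}. The other is Ax's functional version of Schanuel's conjecture \cite{Ax}. Schanuel-type counts have been used before on common zeros of two \emph{fixed} exponential polynomials \cite{DMT,CZ}. Here the competing signal may depend arbitrarily on the true one, and the count must be exact.

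Sec.~\ref{sec:model} and Sec.~\ref{sec:quant} describe the radar and its quantizer. Sec.~\ref{sec:loc} gives the localization thresholds and Sec.~\ref{sec:err} the error bounds. The longer proofs are in the Appendix.

\myp{Notations:} We write $\im=\sqrt{-1}$, $[n]=\{1,\dots,n\}$, $\bb C^*=\bb C\setminus\{0\}$, and $\bb T$ for the unit circle. Products, inverses and exponentials of vectors are entrywise, and $a\parallel b$ means that $a$ and $b$ are proportional. The transcendence degree over a field $L$ is $\td_L$. ``Almost every'' (a.e.) refers to Lebesgue measure. Throughout, $K\ge2$.

\section{Radar System Model}
\label{sec:model}

\myp{Received signals:} We use the far-field, narrowband model of \cite{FXVJ}. Let $t\in[0,1]$ be the normalized time within one frequency ramp, and $\Delta$ the range resolution. Consider targets with ranges $0<R_1<\dots<R_K$, angles $\theta_k$ and amplitudes $x_k\in\bb C^*$. After demodulation and complex conjugation, antenna $p\in\{1,2\}$ receives
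\[
\gamma_p(t)=\sum_{k=1}^K x_k\,u_k^{p-1}e^{\im\omega_kt},\qquad \omega_k=2\pi R_k/\Delta .
\]
The factor $u_k\in\bb T$ encodes the angle. For antennas half a wavelength apart, $u_k=e^{\im\pi\sin\theta_k}$.

\myp{Scenes:} We call $(\omega,u)$ the \emph{geometry} and $(\omega,u,x)$ the \emph{scene}. Up to a positive gain, a scene has $4K-1$ real parameters and each $\gamma_p$ has $3K-1$. The ranges are \emph{commensurate} if all their ratios are rational. A \emph{competitor} is any scene $(\nu,u',x')$ with $K'$ targets, $1\le K'\le K$. Its received signals are denoted by $\gamma'_p$.

\section{Quantizing Radar Observations}
\label{sec:quant}

\myp{Channels and crossings:} There are four comparators, one for each \emph{channel} $\kappa=(p,\varepsilon)$ in $\{1,2\}\times\{1,-\im\}$. Channel $\kappa$ records the sign of $f_\kappa=\Re(\varepsilon\gamma_p)$. We write $g_\kappa$ for the channels of a competitor. With $v_\kappa(t)=\varepsilon u^{p-1}e^{\im\omega t}\in\bb C^K$, we have
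\begin{equation}
\label{eq:f}
f_\kappa(t)=\alpha^\top\phi_\kappa(t),\qquad \alpha=\tfrac12(x,\bar x),\qquad \phi_\kappa(t)=\big(v_\kappa(t),v_\kappa(t)^{-1}\big)\in\bb C^{2K}.
\end{equation}
This formula extends $f_\kappa$ to an entire function. A \emph{zero} is a pair $(\kappa,t)$ with $t\in\bb C$ and $f_\kappa(t)=0$. It is a \emph{crossing} if $t\in(0,1)$. For a.e.\ $x$, the real zeros are simple (by Sard's theorem) and differ from $0$ and $1$. The crossings are then exactly the sign changes.

A scene is \emph{identifiable} if every competitor with $f_\kappa g_\kappa\ge0$ on $[0,1]$ for all $\kappa$ equals $(\omega,u,\lambda x)$ for some $\lambda>0$.

\myp{Repetitions:} We say that $(\kappa,t)$ \emph{repeats} $(\kappa',t')$ if $v_\kappa(t)=\pm v_{\kappa'}(t')$, that is, if $\phi_\kappa(t)\parallel\phi_{\kappa'}(t')$. Two such zeros impose the same linear equation on $x$. Repetition is an equivalence relation. For given channels, it means that $t-t'$ lies in a fixed discrete subset of $\bb R$. For instance, the second antenna repeats the first when all angles vanish. A channel repeats itself with a shift $\tau\ne0$ only if $\omega\tau\in\pi\bb Z^K$.

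A finite set $J$ of zeros is \emph{free} if no element repeats another, and if each channel occurring in $J$ has a further zero, called its \emph{spare}, that repeats no element of $J$. The spare need not be real or observed.

The existence of spares is a mild requirement. It is automatic if the ranges are not commensurate, because each channel has infinitely many zeros (Lemma~\ref{lem:walls}). In general it can be ensured by removing one element per channel from $J$.

A geometry is \emph{non-repeating} if each pair $(\kappa,t)$ repeats only itself. Its ranges are then not commensurate, and every set of crossings is free. Almost every geometry is non-repeating: it suffices that $\omega_2/\omega_1\notin\bb Q$ and that $u$ avoids the curves $\{\im^je^{\im\omega t}:t\in\bb R\}$, $j\in[4]$.

\section{2D Target Localization without Dithering}
\label{sec:loc}

Set $n_*=2K$ if the ranges are commensurate, and $n_*=K+1$ otherwise. We consider two conditions on a scene.
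\begin{itemize}
\item[(C1)] Each antenna has a free set of $3K$ crossings.
\item[(C2)] There is a free set of $4K$ crossings, with at least $n_*$ of them on each antenna.
\end{itemize}

\begin{Thm}
\label{thm:main}
Fix any geometry with $K\ge2$ distinct ranges. For a.e.\ $x\in\bb C^K$ the following holds.
\begin{itemize}
\item[(a)] A competitor whose channels vanish on a free set of $3K$ crossings of antenna $p$ satisfies $\gamma'_p\in\bb R\gamma_p$. For competitors with ranges in a countable set fixed in advance, $2K$ free crossings suffice.
\item[(b)] Under (C1) or (C2), a competitor whose channels vanish on the crossings named in that condition equals $(\omega,\pm u,\lambda x)$ with $\lambda\in\bb R$. Hence the scene is identifiable.
\end{itemize}
\end{Thm}

The proof is in App.~\ref{app:main}. We also need a first-order counterpart, proved in App.~\ref{app:rank}. For a set $J$ of crossings of the true scene, let $\Psi_J$ map a $K$-target scene to the values $(g_\kappa(t))_{(\kappa,t)\in J}\in\bb R^{J}$.

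\begin{Propn}
\label{prop:rank}
Fix any geometry. For a.e.\ $x$ and every free set $J$ of crossings, the differential of $\Psi_J$ at the true scene is surjective in each of these cases:
\begin{itemize}
\item[(i)] $|J|\le 2K-1$, and only the amplitudes vary;
\item[(ii)] $|J|\le4K-1$ with at most $3K-1$ crossings per antenna, and all parameters vary;
\item[(iii)] $|J|\le K$, $J$ lies on antenna $p$, and only the $K$ phases of $\gamma_p$ vary.
\end{itemize}
\end{Propn}

This shows that the counts of Thm.~\ref{thm:main} cannot be lowered by two.

\begin{Propn}
\label{prop:conv}
Fix a non-repeating geometry, and let $n_p$ be the total number of crossings of antenna $p$. For a.e.\ $x$:
\begin{itemize}
\item[(a)] if $n_p\le3K-2$, a continuum of non-proportional $K$-target signals have the signs of $\gamma_p$;
\item[(b)] if $n_1+n_2\le4K-2$ or $\min(n_1,n_2)\le K-1$, a continuum of scenes, distinct up to gain, have the same signs on all four channels.
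\end{itemize}
For an arbitrary geometry and a.e.\ $x$, the same conclusions hold, with the geometry unchanged, whenever the crossings concerned fall into at most $2K-2$ repetition classes.
\end{Propn}

\begin{proof}
Let $J$ be the set of all crossings concerned. They are simple, so a nearby scene with $\Psi_J=0$ has the same signs. We apply the implicit function theorem.

In (a), Prop.~\ref{prop:rank}(ii) shows that $\Psi_J=0$ defines a manifold of dimension at least $2$ in the $3K$ parameters of $\gamma_p$. The gain accounts for only one dimension.

In (b), if $n_p\le K-1$, Prop.~\ref{prop:rank}(iii) lets us move the phases of $\gamma_p$ while the other antenna is unchanged. Otherwise $n_1+n_2\le 4K-2$ and $n_1,n_2\le3K-2$, so Prop.~\ref{prop:rank}(ii) again gives dimension at least $2$.

For the last claim, $\Psi_J=0$ amounts to at most $2K-2$ real linear equations on $x\in\bb R^{2K}$.
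\end{proof}

Thus, for a non-repeating geometry and a.e.\ $x$, identifiability can be read on the comparator outputs. With
\[
\chi=\min\{\,n_1+n_2-(4K-1),\ n_1-K,\ n_2-K\,\},
\]
\emph{the scene is identifiable if $\chi>0$ and ambiguous if $\chi<0$.} We do not decide the case $\chi=0$.

Repetitions do have to be discounted. Take $K=2$, $R_2=3R_1$, $u=(1,1)$ and $\rho=|x_2/x_1|<1/3$. Each channel is a multiple of $\cos s+\rho\cos(3s+\varphi)$, with $s=\omega_1t+{\rm const}$. At its real zeros, its derivative has the sign of $-\sin s$, so it has a single real zero modulo $\pi$. There are at most two repetition classes. The scene is therefore ambiguous, however many crossings it produces.

Conversely, distant targets that are not harmonically related give enough crossings, however close they are to each other.

\begin{Cor}
\label{cor:far}
Assume that $R_1\ge3K\Delta$, and that the ranges are not all integer multiples of one length larger than $R_1/(6K)$. Then, for all angles and a.e.\ $x$, each channel has $4K-1$ crossings, none of which repeats another. In particular (C1) holds and the scene is identifiable.
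\end{Cor}

\begin{proof}
Let $T=6K\pi/\omega_1\le1$. By hypothesis, a channel cannot repeat itself with a shift $0<|\tau|<T$. We apply the argument principle, in the classical way, to $h=\varepsilon\gamma_p$ on the half-strip $[0,T]+\im[0,\infty)$. For a.e.\ $x$, $h$ has no zero on its boundary.

On each vertical side, $\Re h$ is a nonzero real combination of the $K$ functions $e^{-\omega_ky}$. It has at most $K-1$ zeros, so $\arg h$ changes by at most $\pi K$. At large heights the first target dominates, and $\arg h$ increases by $\omega_1T+o(1)$ from left to right. The number of zeros inside is nonnegative, so $\arg h$ increases along $[0,T]$ by at least $\omega_1T-2\pi K=4\pi K$. Hence $\Re h$ has at least $4K-1\ge3K+1$ zeros in $(0,T)$. One of them serves as a spare.
\end{proof}

\section{Error Decay with the Number of Observations}
\label{sec:err}

\myp{A. Regular sampling, off-grid ranges:} Let $\cl S$ be the set of triples $(\nu,u',x')$ with $u'\in\bb T^K$, $\|x'\|=1$ (zero entries allowed), and $\nu$ in a fixed compact subset of $\{0<\nu_1<\dots<\nu_K\}$ containing $\omega$. For $\|x\|=1$, we observe
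\[
z_{\kappa m}=\sign\big(f_\kappa(m/M)+e_{\kappa m}\big)\in\{\pm1\},\qquad m\in[M],\quad |e_{\kappa m}|\le\epsilon .
\]
An element of $\cl S$ is \emph{consistent} if $z_{\kappa m}\,g_\kappa(m/M)\ge-\epsilon$ for all $\kappa$ and $m$. The true scene is consistent.

\begin{Propn}
\label{prop:rate}
Fix any geometry. For a.e.\ unit vector $x$ such that (C1) or (C2) holds, there is a constant $C$, depending on the scene and on $\cl S$, such that every consistent element of $\cl S$ satisfies
\[
\|\nu-\omega\|+\|u'-u\|+\|x'-x\|\le C\,(1/M+\epsilon).
\]
\end{Propn}

\begin{proof}
As $\cl S$ is bounded, we may assume that $\delta=1/M+\epsilon$ is small. Let $J$ gather the crossings in (C1) or (C2). Each is simple, so within distance $O(\delta)$ of it there are two samples with opposite bits. The functions $g_\kappa$ are uniformly Lipschitz on $\cl S$. Hence $\|\Psi_J\|=O(\delta)$ at every consistent element.

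By Thm.~\ref{thm:main}(b), $\Psi_J$ vanishes on $\cl S$ only at the four points $(\omega,\pm u,\pm x)$. Three of them reverse the sign of a channel, so they have neighborhoods containing no consistent element for small $\delta$. By compactness, it remains to check that the kernel of the differential of $\Psi_J$ at the true scene is the gain direction.

Under (C2), we can select $4K-1$ crossings with at most $3K-1$ per antenna, and apply Prop.~\ref{prop:rank}(ii). Under (C1), we apply it to $3K-1$ crossings of each antenna in turn. A kernel vector then only rescales $\gamma_1$ and $\gamma_2$, and it does so at the same rate because their moduli agree.
\end{proof}

The order $1/M$ cannot be improved. Take $\epsilon=0$ and $x$ uniform on the unit sphere. Each $f_\kappa(t)$ has a density bounded by $1$. With probability at least $1-\eta$, all $4M$ samples therefore exceed $\eta/(8M)$ in magnitude. No bit then changes when one $\omega_k$, or one $\arg u_k$, moves by less than $\eta/(8M)$.

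There is no conflict with the saturation reported in \cite{FXLVJ}. There, additional ramps revisit the same instants, so the crossing times are never refined.

\myp{B. Random sampling, on-grid ranges:} Now let $\omega=2\pi b$, with integer bins $1\le b_1<\dots<b_K\le N$. As in \cite{FXVJ}, a scene is encoded by the matrix $X\in\bb C^{N\times2}$ whose row $b_k$ is $(x_k,x_ku_k)$, the other rows being zero. The \emph{height} of the support is $b_K/\gcd(b)$. The next bound is uniform in the geometry, and remains informative for $M\ll N$.

\begin{Thm}
\label{thm:unif}
For $K\ge2$ and $0<\eta<1$, there is a constant $C=C(K,\eta)$ with the following property. Fix any $N$, any angles, and any support of height at least $C$. Draw $x$ uniformly on the unit sphere and, independently, $M$ uniform sampling times in $[0,1]$. With probability at least $1-\eta$, every competitor on the same grid, with $\|x'\|=1$ and the same noiseless bits, satisfies
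\[
\|X'-X\|_F\le C\,\ln(MN)/M .
\]
\end{Thm}

\begin{proof}
Since $xu$ is also uniform, it suffices to treat one antenna, with failure probability $\eta/2$. We only use its real channel $f$. Let $d(f,g)$ be the measure of $\{t\in[0,1]:f(t)g(t)<0\}$. For fixed $f$ and a fixed support of $g$, these sets form a class of VC dimension at most $2K$. The $\epsilon$-net theorem \cite{HW} and a union bound over at most $N^K$ supports show that, with probability at least $1-\eta/4$, all consistent $g$ have $d(f,g)\le C\ln(MN)/M$.

We claim that there is $c>0$ such that, for all supports of large height and all $x$ outside a set of probability $\eta/4$, $d(f,g)$ is at least $c$ times the distance between the two range profiles, for every competitor. This implies the theorem. Suppose that the claim fails. Then there are supports $b^m$ of heights tending to infinity, such that the sets $B_m$ of vectors $x$ violating it for $c=1/m$ have probability above $\eta/4$.

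\emph{The limit torus.} Pass to a subsequence along which each integer linear relation on $b^m$ eventually holds or eventually fails. The relations that eventually hold define a connected closed subgroup $G\subset\bb T^K$. For large $m$ it contains the circle $G_m=\{e^{\im b^mt}\}$, and the Haar measures of the $G_m$ converge weakly to that of $G$. The heights diverge, so $\dim G\ge2$.

Choose $\omega$ with $0<\omega_1<\dots<\omega_K$ and $\omega_1\ge6K\pi$ such that $\{e^{\im\omega t}\}$ is dense in $G$. These frequencies are not commensurate. Since $\limsup B_m$ has positive probability, it contains some $x\in(\bb C^*)^K$ for which Thm.~\ref{thm:main}, Prop.~\ref{prop:rank} and Cor.~\ref{cor:far} hold at $\omega$. Write $F_y(z)=\Re(y^\top z)$.

\emph{The supports agree.} Along a subsequence, $x\in B_m$, with witnesses $(b'^m,x'^m)$ padded to $K$ increasing bins. We may assume that $x'^m\to x'$, and that $(b^m,b'^m)$ has a limit torus $G'\subset\bb T^{2K}$. This torus projects onto $G$. Since $d\to0$, weak convergence gives $F_x(z)F_{x'}(z')\ge0$ on $G'$.

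A generic lift $(\omega,\nu)$ of $\omega$ generates a dense line in $G'$, so the $|\nu_l|$ are distinct and nonzero. By Cor.~\ref{cor:far} and Thm.~\ref{thm:main}(a), $F_{x'}(z')=F_x(z)$ along this line, hence on $G'$. By linear independence of characters, $b'^m=b^m$ for large $m$, and $x'=x$.

\emph{The amplitudes agree to first order.} Write $x'^m=x+\epsilon_mh_m$ with $\|h_m\|=1$ and $0<\epsilon_m\to0$. We may assume that $h_m\to h$ and $w_m=b^m/\|b^m\|\to w$. Neither $h$ nor $\im wx$ is a real multiple of $x$. By Prop.~\ref{prop:rank}(i), each of $F_h$ and $F_{\im wx}$ vanishes at no more than $2K-2$ of the $4K-1$ crossings of Cor.~\ref{cor:far}. So there is $z_0\in G$ where $F_x=0$, $F_h\ne0$, and the derivative of $F_x$ in the direction $w$ is nonzero.

Hence there are a neighborhood $V$ of $z_0$ and $\rho,c'>0$ such that, for large $m$ and $z\in V$, the arc $\{ze^{\im w_ms}:|s|\le\rho\}$ contains an interval of length $c'\epsilon_m$ on which $F_xF_{x'^m}<0$. Averaging over $z\in G_m$ gives
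\[
2\rho\,d\ge c'\epsilon_m\,{\rm Haar}_{G_m}(V).
\]
The last factor stays bounded away from zero. This contradicts $d<\epsilon_m/m$.
\end{proof}

\section{Conclusion}

For generic amplitudes and a non-repeating geometry, an undithered 1-bit radar is unambiguous when its sign changes outnumber the unknowns ($\chi>0$), and ambiguous when they are fewer ($\chi<0$). The positive statement extends to every geometry if only free crossings are counted, with $2K$ per antenna for commensurate ranges. It leads to a $1/M$ error decay without any dithering. The case $\chi=0$, the exact threshold for repeating geometries, the growth of $C(K,\eta)$ with $K$, and efficient decoding at the threshold remain open.

\appendix

\section{Zeros of Generic Exponential Sums}
\label{app:zeros}

The geometry is fixed. We let $\alpha$ in \eqref{eq:f} range over $(\bb C^*)^{2K}$. By Sard's theorem, all zeros are simple for a.e.\ $\alpha$. A \emph{branch} on a ball $O\subset(\bb C^*)^{2K}$ is a zero $(\kappa_j,t_j(\alpha))$ depending holomorphically on $\alpha\in O$. A \emph{free family} is a finite set of branches that is free at every $\alpha\in O$, with spares that are also branches. For the facts on analytic sets used below, see \cite{Chirka}.

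\myp{Reduction to branches:} Each exceptional set of amplitudes that we consider is a countable union of projections of sets $Z\subset\bb C^K\times\bb R^m$, defined by real-analytic equations and open conditions. The auxiliary variables are the crossings, the spares and possibly a competitor. Such a set $Z$ is a countable union of analytic manifolds \cite{BM}.

If the projection of $Z$ is not null, then by Sard's theorem it is a submersion at some point of one of these manifolds. The auxiliary variables can then be chosen as real-analytic functions of $x$ on an open set. The vectors $\frac12(x,\bar x)$ form a real form of $\bb C^{2K}$, so these functions extend holomorphically to a small ball $O$, where the equations still hold. \emph{It therefore suffices to rule out the exceptional behavior along a free family.}

\begin{Lem}
\label{lem:walls}
Fix $\kappa$ and $\alpha_*\in(\bb C^*)^{2K}$. There are $c,y_0>0$, $s_0\in\bb R$ and $\tau_m\to\infty$ such that, for all $\alpha$ near $\alpha_*$,
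\[
|f_\kappa(t)|\ge c\,e^{\omega_K|\Im t|}\quad\text{whenever } |\Im t|\ge y_0\ \text{ or }\ \Re t=s_0\pm\tau_m .
\]
The function $f_\kappa$ has infinitely many zeros. If $A,B$ are exponential sums with frequencies in $[-\omega_K,\omega_K]$ and $(A+tB)/f_\kappa$ is entire, then this quotient is affine in $t$, and constant if $B=0$.
\end{Lem}

\begin{proof}
For large $|\Im t|$, an extreme term dominates. Choose $s_0$ such that the line $\Re t=s_0$ has no zero for $\alpha_*$. By Dirichlet's approximation theorem, there are $\tau_m\to\infty$ with all $e^{\im\omega_k\tau_m}$ as close to $1$ as we wish. The bound follows.

The quotient is $O(\tau_m)$ on the boundary of the square of center $s_0$ and half-side $\tau_m$, and $O(1)$ if $B=0$. Cauchy's estimates give the last claim. If $f_\kappa$ had finitely many zeros, then $P/f_\kappa$ would be entire for a polynomial $P\neq0$. By the same estimates it would be a polynomial, although it tends to $0$ along the imaginary axis.
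\end{proof}

\begin{Lem}[Exchange]
\label{lem:exch}
Let $t_0,\dots,t_n$ be branches, none repeating another, with $\kappa_0=\kappa_1$. For every entire function $H$,
\[
H(\alpha,t_1,t_2,\dots,t_n)\equiv0\iff H(\alpha,t_0,t_2,\dots,t_n)\equiv0 .
\]
\end{Lem}

\begin{proof}
Write $\kappa=\kappa_0$ and $\phi=\phi_\kappa$. The pairs $(s,s')\in\bb C^2$ with $s=s'$ or $\phi(s)\not\parallel\phi(s')$ form a connected open set. On it, $\phi(s)$ and the divided difference $\phi[s,s']$ are linearly independent. The triples $(\alpha,s,s')$ with $\alpha\in(\bb C^*)^{2K}$ annihilating both vectors thus form a connected complex manifold $Y$ of dimension $2K$. Let
\[
\cl I=\{(\alpha,s,s',s_2,\dots,s_n)\in Y\times\bb C^{n-1}:\ f_{\kappa_j}(s_j)=0,\ 2\le j\le n\}.
\]
It is defined by $n-1$ equations and has discrete fibers over $Y$, so it has pure dimension $2K$. The swap $\iota$ of $s$ and $s'$ preserves $\cl I$. Let $\cl X$ be the irreducible component containing the graph of $(t_0,\dots,t_n)$. A holomorphic function vanishing on this graph vanishes on $\cl X$. So it suffices to prove that $\iota\cl X=\cl X$.

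\emph{$\cl X$ projects onto $Y$.} Each point of $Y$ has a connected neighborhood $V$ on which Lemma~\ref{lem:walls} holds uniformly. The zero-free lines split the part of $\cl I$ above $V$ into open and closed pieces, each proper over $V$ with finite fibers. If $\cl X$ meets a piece, then by Remmert's proper mapping theorem its image contains an analytic subset of $V$ of dimension $2K$, that is, $V$ itself. The image of $\cl X$ is therefore open and closed in $Y$.

\emph{A single collision.} For every channel $\kappa'$ we have $\phi_{\kappa'}'=\Lambda\phi_{\kappa'}$, where $\Lambda=\im\,{\rm diag}(\omega,-\omega)$ has $2K\ge4$ distinct eigenvalues. Let $E=\spn(\phi(0),\Lambda\phi(0))$. It contains neither $\Lambda^2\phi(0)$ nor a coordinate vector. So a.e.\ $\alpha_*$ in the annihilator of $E$ has nonzero entries, and makes $(\kappa,0)$ a zero of order exactly two.

For a.e.\ such $\alpha_*$, every zero $(\kappa',s)$ that does not repeat $(\kappa,0)$ is simple. When $\phi_{\kappa'}(s)\notin E$, this is Sard's theorem. The points with $\phi_{\kappa'}(s)\in E$ are countable. At such a point $\phi_{\kappa'}(s)=(q_0+q_1\Lambda)\phi(0)$ with $q_1\ne0$. Then $\phi'_{\kappa'}(s)\notin E$, and the zero is simple for $\alpha_*$ outside a hyperplane.

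\emph{Conclusion.} Take $P\in\cl X$ above $(\alpha_*,0,0)$. Suppose that its coordinate $s_j=\tau$ repeats $(\kappa,0)$. Then $f_{\kappa_j}(\tau+\cdot)=\pm f_\kappa$ for all $\alpha$. Near $P$, the only zeros of $f_\kappa$ close to $0$ are $s$ and $s'$. So $(s_j-\tau-s)(s_j-\tau-s')$ vanishes on $\cl X$ near $P$, and hence on all of $\cl X$. This makes $t_j$ repeat $t_0$ or $t_1$, a contradiction.

Thus $s_2,\dots,s_n$ are simple zeros at $P$, and $\cl I$ is smooth at $P$. Only one component passes through $P$. Since $\iota P=P$, we get $\iota\cl X=\cl X$.
\end{proof}

Let $\ell_\kappa(\alpha,t)\in\bb C^d$ be entire maps. A \emph{circuit} is a minimal set of branches whose vectors $\ell_{\kappa_j}(\alpha,t_j(\alpha))$ are linearly dependent for all $\alpha$.

\begin{Lem}[Saturation]
\label{lem:sat}
Let $\cl C$ be a circuit in a free family. For a.e.\ $\alpha\in O$, its vectors span a space of dimension $|\cl C|-1$. This space contains $\ell_\kappa(\alpha,t)$ for every zero $(\kappa,t)$ whose channel occurs in $\cl C$.
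\end{Lem}

\begin{proof}
Take $\alpha$ where all zeros are simple and the rank is $|\cl C|-1$. Every zero then extends to a branch, and we work over the field of meromorphic germs at $\alpha$. Replace one member of $\cl C$ by a zero of the same channel that repeats no member. By Lemma~\ref{lem:exch} applied to minors, the result is again a circuit. Its span is unchanged, since it is the span of the other members.

If $(\kappa,t)$ repeats no member, one such move brings it into the circuit. Otherwise it repeats exactly one member. We first replace that member by its spare, and then bring in $(\kappa,t)$. Evaluating the minors at $\alpha$ ends the proof.
\end{proof}

\begin{Lem}
\label{lem:indep}
In a free family:
\begin{itemize}
\item[(i)] any $2K-1$ or fewer of the vectors $\phi_{\kappa_j}(t_j)$, or of the differentials $dt_j$, are linearly independent for a.e.\ $\alpha$;
\item[(ii)] all the functions $t_j$ are algebraically independent over $\bb C$.
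\end{itemize}
\end{Lem}

\begin{proof}
(i) We have $f'_{\kappa_j}(t_j)\,dt_j=-\phi_{\kappa_j}(t_j)^\top d\alpha$, so it suffices to consider a circuit for $\ell=\phi$. If $\beta$ annihilates it, then $\beta^\top\phi_\kappa/f_\kappa$ is entire for some $\kappa$, by Lemma~\ref{lem:sat}. So $\beta\in\bb C\alpha$ by Lemma~\ref{lem:walls}, and the circuit has $2K$ members.

(ii) Suppose that $t_m$ is a root of a nonzero polynomial with coefficients in $\bb C[t_1,\dots,t_{m-1}]$. Work with germs at a point where all zeros are simple. By Lemma~\ref{lem:exch}, every branch of the channel $\kappa_m$ that repeats no member of the family is also a root. There are infinitely many such branches. For commensurate ranges, translate the spare by the periods. Otherwise, only finitely many zeros are excluded. This is a contradiction.
\end{proof}

\section{Proof of Prop.~\ref{prop:rank}}
\label{app:rank}

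Let $\ell_\kappa(\alpha,t)$ be the gradient of $f_\kappa(t)$ with respect to the complexified parameters that are allowed to vary. By the reduction to branches, it suffices to show that a free family of the stated size contains no circuit. Case (i) is Lemma~\ref{lem:indep}(i).

Write $u=e^{\im\psi}$, and let $\alpha^{(p)}=(u^{p-1},u^{1-p})\,\alpha$ be the coefficient vector of antenna $p$. Suppose that a variation $(\dot\alpha,\dot\psi,\dot\omega)\in\bb C^{4K}$ annihilates a circuit containing a channel $\kappa$ of antenna $p$. For a.e.\ $\alpha$, Lemmas~\ref{lem:sat} and~\ref{lem:walls} give $\dot f_\kappa=(q_0+q_1t)f_\kappa$. The coefficients of $te^{\pm\im\omega_kt}$ give $q_1=\im\dot\omega_k=-\im\dot\omega_k$. Therefore
\begin{equation}
\label{eq:var}
\dot\omega=0,\qquad \dot\alpha^{(p)}\in\bb C\,\alpha^{(p)} .
\end{equation}

For one value of $p$, \eqref{eq:var} defines a space of dimension $K+1$. A circuit on one antenna thus has at least $3K$ members. For both values of $p$, \eqref{eq:var} forces $\dot\psi=0$ and defines a line. A circuit meeting both antennas thus has at least $4K$ members. This proves (ii).

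A variation of the phases of $\gamma_p$ multiplies the two coefficients of each target by opposite numbers, so it satisfies \eqref{eq:var} only if it is zero. In case (iii), a circuit therefore has $K+1$ members. \qed

\section{Proof of Thm.~\ref{thm:main}}
\label{app:main}

\myp{Two algebraic tools:} Ax's theorem \cite{Ax} states that, if holomorphic functions $y_1,\dots,y_D$ on a ball are $\bb Q$-linearly independent modulo constants, then $\td_{\bb C}\bb C(y,e^y)\ge D+{\rm rank}(\partial y)$, where $\partial y$ is the Jacobian matrix. On $O$, append the $2K$ functions $c\,\alpha_k$ to the $y_i$. Independence is preserved for all $c\in\bb C$ outside a countable set, and the rank becomes $2K$. Removing the $4K$ generators $\alpha_k$ and $e^{c\alpha_k}$ from the count gives
\begin{equation}
\label{eq:ax}
\td_{\bb C(\alpha)}\bb C(\alpha,y,e^y)\ge D .
\end{equation}

We will apply \eqref{eq:ax} to products of frequencies and crossing times. The next lemma shows that the linear relations among these products are paid for by a loss of freedom in the frequencies. It uses the known device of turning products of subspaces into sumsets by a valuation (see, e.g., \cite{BSZ}).

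\begin{Lem}
\label{lem:val}
In an extension of $\bb C$, let $t_1,\dots,t_n$ be algebraically independent, let $\mu_1,\dots,\mu_s$ be arbitrary, and set $\tau=\td_{\bb C(t)}\bb C(t,\mu)$. There is $I\subset[n]$ with $|I|\ge n-s+\tau$ such that, for $w_i\in\spn_{\bb C}(1,\mu_1,\dots,\mu_s)$,
\[
\sum_{i\in I}w_it_i\in\spn_{\bb C}(1,t_1,\dots,t_n)\quad\Longrightarrow\quad w_i\in\bb C\ \text{ for all } i\in I.
\]
\end{Lem}

\begin{proof}
Say that $\mu_1,\dots,\mu_\tau$ are algebraically independent over $\bb C(t)$. Extend the lexicographic monomial valuation of $\bb C(t,\mu_1,\dots,\mu_\tau)$ to the finite extension $\bb C(t,\mu)$. Its values lie in $\bb Q^{n+\tau}$ and its residue field is $\bb C$. Hence $\spn_{\bb C}(1,\mu)$ has a basis, containing $1$, whose elements have distinct values. Let $A$ be the set of the nonzero ones among these values. Then $|A|\le s$, and $A$ contains the values of $\mu_1,\dots,\mu_\tau$. Let $e_j$ be the value of $t_j$, and $e_0=0$.

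Let $Q$ be the set of $i\in[n]$ such that $e_{j(i)}-e_i\in A$ for some $j(i)\in\{0,\dots,n\}$, which we fix. These are $|Q|$ distinct elements of $A$. Call their span $E_0$. On $[n]\setminus Q$, join $i$ and $j$ when $e_i-e_j\in A-A$, and let $E_1$ be the span of these differences. Let $I$ contain one vertex from each connected component. Then $\dim E_1=n-|Q|-|I|$.

Consider the linear map sending $e_i$ to $e_{i'}$, where $i'$ is the first index outside $Q$ in the sequence $i,j(i),j(j(i)),\dots$, and to $0$ if there is none. It vanishes on $E_0$ and fixes $E_1$ pointwise. So $E_0\cap E_1=\{0\}$, and
\[
\tau+\dim E_0+\dim E_1\le\dim\spn A\le\dim E_0+s-|Q| .
\]
This gives $|I|\ge n-s+\tau$. By construction, the values $a+e_i$ (for $a\in A$, $i\in I$) and $e_0,\dots,e_n$ are all distinct. Elements with distinct values are linearly independent over $\bb C$, which proves the implication.
\end{proof}

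\myp{Setting:} By the reduction to branches, we are given a free family $t_1,\dots,t_n$, and a competitor depending holomorphically on $\alpha\in O$, such that $g_{\kappa_j}(t_j)\equiv0$. Its $2K'$ frequencies $\pm\nu_l$ are distinct. Its coefficient vectors $\beta^{(1)}$ and $\beta^{(2)}=(u',u'^{-1})\beta^{(1)}$ have nonzero entries.

We must prove that $\nu=\omega$ and $\beta^{(p)}\parallel\alpha^{(p)}$ for each antenna involved. The failure of this conclusion is an open condition, as the reduction requires.

\myp{Step 1: the ranges of the competitor are constant.} In the countable case of (a), we treat each $\nu$ separately and there is nothing to prove. So assume that $n=3K$ on one antenna, or $n=4K$ on two, and that some $\nu_l$ is not constant.

Let $W$ be the $\bb Q$-span of the $\omega_k$ and the functions $\nu_l$. Choose a basis $\lambda_1,\dots,\lambda_r$ of $W\cap\bb C$, and complete it to a basis of $W$ by $\mu_1,\dots,\mu_s$, where $1\le s\le K$. After rescaling this basis, all frequencies have integer coordinates. Put $Z_j=e^{\im\lambda t_j}$ and
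\[
L=\bb C(\alpha,t_1,\dots,t_n,Z_1,\dots,Z_n).
\]
The identity $f_{\kappa_j}(t_j)=0$ is a nontrivial Laurent equation in the $r$ entries of $Z_j$. Hence $\td_{\bb C(\alpha)}L\le rn$.

By Lemma~\ref{lem:indep}(ii), Lemma~\ref{lem:val} applies and provides $\tau$ and $I$. The $rn+s|I|$ functions $\lambda_lt_j$ ($j\in[n]$) and $\mu_lt_i$ ($i\in I$) are then $\bb Q$-linearly independent modulo constants. Indeed, in any relation, Lemma~\ref{lem:val} removes the terms in $\mu$, and the independence of the $t_j$ removes the others.

Let $L_1$ be generated over $L$ by the ratios of the competitor's coefficients on the antennas involved, and put $\sigma=\td_LL_1$. Group the terms of $g_{\kappa_i}(t_i)$ by the class of their frequency modulo constants. Let $I_0$ be the set of $i\in I$ for which every group sums to zero. For $i\in I\setminus I_0$, the identity $g_{\kappa_i}(t_i)=0$ is a nontrivial Laurent equation over $L_1$ in the $s$ entries of $e^{\im\mu t_i}$. Applying \eqref{eq:ax} inside the field $L_1(\mu,e^{\im\mu t_i}:i\in I)$ gives
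\[
rn+s|I|\le rn+\sigma+\tau+s|I|-|I\setminus I_0| .
\]
Since $|I|\ge n-s+\tau$, we obtain
\begin{equation}
\label{eq:count}
n\le s+\sigma+|I_0| .
\end{equation}

It remains to bound $\sigma$. Some antenna $p$ carries $m\ge|I_0|/2$ elements of $I_0$. Take a non-constant frequency $\nu_*$. Its class and the opposite class are disjoint, and have the same size $k\le K$.

For each of the $m$ branches, divide the vanishing group of $\nu_*$ by $e^{\im\nu_*t_i}$. This gives $m$ linear equations over $L$ on $k$ entries of $\beta^{(p)}$. Their rows are $(e^{\im(\nu-\nu_*)t_i})_\nu$, up to nonzero constants in each entry, where the $\nu-\nu_*$ are distinct constants. As a function of $t_i$, each row spans $\bb C^k$. By Lemma~\ref{lem:indep}(i), any $\min(m,k)$ of the $t_i$ range over an open set. So the system has rank $\min(m,k)$. It has a nonzero solution, hence its rank is $m$.

The same holds for the opposite class. The ratios of the entries of $\beta^{(p)}$ therefore have transcendence degree at most $2K-1-2m\le2K-1-|I_0|$ over $L$. A second antenna adds at most the $K$ generators $u'_l$. So \eqref{eq:count} gives $n\le3K-1$ for one antenna and $n\le4K-1$ for two, a contradiction.

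\myp{Step 2: for constant $\nu$, $2K$ free branches determine an antenna.} Take $2K$ branches of antenna $p$, and put $\beta=\beta^{(p)}$. On this antenna $g_\kappa=\beta^\top\tilde\phi_\kappa$, where $\tilde\phi_\kappa$ is defined by \eqref{eq:f} for the geometry $(\nu,1)$.

By Lemma~\ref{lem:indep}(i), any $2K-1$ of the $t_j$ range over an open set. The corresponding vectors $\tilde\phi_{\kappa_j}(t_j)$ thus have generic rank $\min(2K-1,2K')$. They are annihilated by $\beta\ne0$. So $K'=K$, and the $2K$ branches form a circuit for $\tilde\phi$. By Lemma~\ref{lem:sat}, for a.e.\ $\alpha$ and each channel $\kappa$ of this circuit, $g_\kappa$ vanishes at all zeros of $f_\kappa$. In particular, it vanishes identically on the spare.

We now reverse the roles of the two signals. With brackets denoting projective classes, consider the maps
\[
[\alpha]\longmapsto(t_1,\dots,t_{2K-1})\longmapsto[\beta].
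\]
The first is generically a local biholomorphism by Lemma~\ref{lem:indep}(i). So is the second: it is well defined by the rank just computed, and its fibers are discrete because the $t_j$ are zeros of the $g_{\kappa_j}$. Hence the $t_j$ and their spares are branches of $g$, as functions of $\beta$ on a ball.

The differentials of two members, or of a member and a spare, are not proportional, so their difference is not constant. After shrinking the ball, the family is therefore free for the geometry $(\nu,1)$. It is a circuit for $\phi$. By Lemma~\ref{lem:sat}, $f_\kappa$ vanishes at all zeros of $g_\kappa$, for a.e.\ $\beta$.

Thus $f_\kappa$ and $g_\kappa$ generically have the same zeros, all simple. Apply Lemma~\ref{lem:walls}, taking as denominator the function with the larger top frequency. It shows that they are proportional. So $\nu=\omega$ and $\beta^{(p)}\parallel\alpha^{(p)}$, on all of $O$ by analytic continuation. At points $\alpha=\frac12(x,\bar x)$ the factor is real. This proves (a).

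\myp{Step 3: the second antenna.} Under (C1), part (a) applies to both antennas. Under (C2) with commensurate ranges, Steps 1 and 2 do.

Now assume (C2) with ranges that are not commensurate. One antenna carries at least $2K$ branches. Steps 1 and 2 give $\nu=\omega$ and proportionality on that antenna. After rescaling, all coefficients of the competitor lie in $L_2=\bb C(\alpha,u')$, and $\td_{\bb C(\alpha)}L_2\le K$.

Take $K+1$ branches of the other antenna, and define $Z_j$ as in Step 1. Here $r=\dim\spn_{\bb Q}(\omega)\ge2$. By Lemma~\ref{lem:indep}(ii) and \eqref{eq:ax}, the pairs $(t_j,Z_j)$ have total transcendence degree at least $r(K+1)$ over $\bb C(\alpha)$. Hence
\[
\td_{L_2}L_2(Z_1,\dots,Z_{K+1})\ge r(K+1)-(K+1)-K=(r-2)(K+1)+1 .
\]
So some $Z_j$ has transcendence degree at least $r-1$ over $L_2$. It is a common zero of the Laurent polynomials $F,\tilde F$ in $r$ variables over $L_2$ that represent $f_{\kappa_j}$ and $g_{\kappa_j}$. These polynomials therefore share an irreducible factor.

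The coefficients of $F$ are independent indeterminates, and its monomials map $(\bb C^*)^r$ to projective space with an image of dimension $r\ge2$. By Bertini's theorem, the preimage of the generic hyperplane under such a map is geometrically irreducible and reduced \cite[Thm.~6.3]{Jou}. So $F$ is absolutely irreducible, and it divides $\tilde F$. The two have the same Newton polytope, so they are proportional.

In all cases, $\gamma'_p=\lambda_p\gamma_p$ with $\lambda_p$ real, for $p=1,2$. Since $|u'_k|=1$, we have $|\lambda_1|=|\lambda_2|$, so the competitor is $(\omega,\pm u,\lambda_1x)$. Finally, a competitor with the same signs as the scene vanishes at all crossings and has $\lambda_1,\lambda_2>0$. This proves (b). \qed

\end{document}
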